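# Adapting to Non-Stationarity within a Sliding Window

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliding window algorithm of Cheung, Simchi-Levi and Zhu for drifting bandits uses only the last $w$ rounds, but it must be tuned to the variation budget $B$. Their tuning-free algorithm, like its optimal successors, can depend on the entire past. We determine how long a window is needed to do without tuning. For $K$ actions, horizon $T$, a regret level $r$ for stationary instances, and any window above a polylogarithmic length, we give a policy with dynamic regret

$$\widetilde O\left(r+(KB)^{1/3}T^{2/3}+\min\left\{T\sqrt{\frac{KB}{rw}},\ \frac Tw\right\}\right)$$

for all $B$ at once, and we prove a matching lower bound. Up to logarithmic factors, the minimax rate $(K(B+1))^{1/3}T^{2/3}$ is therefore attainable without knowing $B$ exactly when $w\ge (T/K)^{1/6}$. The same exponents hold for $d$-dimensional linear bandits with a fixed finite decision set, up to factors polynomial in $d$.

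## 1 Introduction

In a drifting bandit problem the mean rewards move over time, and their total movement is at most a *variation budget* $B$. Cheung, Simchi-Levi and Zhu [6] gave two algorithms for the linear version of this problem. The first, SW-UCB, fits a ridge regression to the last $w$ actions and rewards. When $w$ is tuned to $B$, its dynamic regret has the optimal order $(B+1)^{1/3}T^{2/3}$. It can be run by a learner who must discard everything older than $w$ rounds, including derived statistics.

The second algorithm, Bandit-over-Bandit (BOB), removes the tuning by letting EXP3 choose the window length. In doing so it gives up the ability to discard the past, because the EXP3 weights summarize the whole history. Later tuning-free algorithms have optimal regret [5, 18, 19], but they too use arbitrarily old data.

We ask whether the two properties are compatible. *If a policy sees only its last $w$ actions and rewards, how well can it adapt to an unknown budget?* For a fixed set of $K$ actions, we obtain the following answers.

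- A window policy with regret $r$ on stationary instances must pay an additional $\min\{T\sqrt{KB/(rw)},\,T/w\}$ under budget $B$, once this quantity exceeds a constant multiple of $r$ (Theorem 1).
- The Rent-or-Forget (RoF) algorithm matches this bound in $T,K,B,r$ and $w$, up to logarithmic factors (Theorem 2). A variant has no dependence on $K$ and polynomial dependence on $d$ (Theorem 3).
- The multiplicative price of not knowing $B$ is $\widetilde\Theta(\max\{1,\sqrt{w^*/w}\})$, for an explicit critical window $w^*$ (Theorem 4).

The best earlier method we know of is to restart an optimal tuning-free algorithm every $w$ rounds. This gives regret $\widetilde O(T\sqrt{K/w}+(KB)^{1/3}T^{2/3})$. The table compares the resulting windows, omitting logarithms.

| Regret target, for all $B$ at once | Window by restarting | Necessary and sufficient window $w^*$ |
|---|---|---|
| $(K(B+1))^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}$ | $(T/K)^{1/6}$ |
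| $\sqrt{KT}+(KB)^{1/3}T^{2/3}$ | $T$ | $(T/K)^{1/4}$ |

**Related Works.** Besbes, Gur and Zeevi [3] found the minimax rate for $K$ arms and a known budget. Garivier and Moulines [8] analyzed sliding window UCB under abrupt changes. Their lower bound hides a change in an interval that the policy seldom explores, and ours uses the same device. Our algorithm borrows random checks at several scales from [1, 5, 19]. Trade-offs between static and switching regret are known for adaptive adversaries [13, 14]. Here the adversary is oblivious, and the trade-off disappears when the window is long.

Bandit policies that see only the last few plays go back to Robbins [15]. The idea of using one's own actions as memory appears in the ensuing work of Smith and Pyke [17] and Cover [7], which concerns long-run averages in stationary problems. Schneider and Vodrahalli [16] show that a full-information learner who sees only the last $w$ reward vectors has per-round regret of order $w^{-1/2}$, and they ask about bandit feedback. Immorlica et al. [9] show that polylogarithmic data retention suffices for stationary estimation, by encoding a state in the choice of retained data. Bounds on the number of stored bits [4, 12] are a different restriction, since keeping a bit there costs no regret.

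Encoding a state in the window is thus an old idea. What is new, to our knowledge, is the regret cost of keeping that state under unknown drift, and the critical window that results.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2,\dots$ for the standard basis. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The notations $\widetilde O$ and $\widetilde\Theta$ hide only absolute constants and powers of $\log T$. We assume $T\ge4$.

### 2.2 Learning Model

We use the model of [6] with a fixed decision set $D$, consisting of $K\ge2$ vectors in the unit ball of $\mathbb R^d$. In round $t\in[T]$ the learner picks $X_t\in D$ and observes

$$Y_t=\langle X_t,\theta_t\rangle+\eta_t .$$

The sequence $\theta_1,\dots,\theta_T$ is fixed in advance, with $|\langle x,\theta_t\rangle|\le1$ for all $x\in D$. Given the past and $X_t$, the noise $\eta_t$ is drawn from a centered 1-sub-Gaussian law that may depend on $t$ and $X_t$. The dynamic regret under budget $B$ is

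$$\mathcal R_T(\pi,B)=\sup\ \mathbf E\sum_{t=1}^T\max_{x\in D}\langle x-X_t,\theta_t\rangle ,$$

where the supremum is over instances with $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B$.

A **$w$-window policy** has the form

$$X_t=\pi_t\Big((X_s,Y_s)_{s=1\vee(t-w)}^{t-1},\ \omega_t\Big),$$

where the $\omega_t$ are fresh independent random variables. The policy knows the round index and keeps no other state. SW-UCB is such a policy.

The upper bounds in [6] assume that every action is a multiple of one of $d$ orthonormal vectors. For a fixed set of that kind, only the two extreme actions on each axis are needed, so our upper bounds apply with $K\le2d$. We do not treat changing decision sets, where $w$ rounds with a single available action would erase the window.

The quantity that governs the problem is

$$\Phi_{r,w}(B)=T\sqrt{\frac{KB}{rw}}\ \wedge\ \frac Tw .$$

## 3 Lower Bound

**Theorem 1.** *Let $D=\{e_1,\dots,e_K\}$, $w\ge1$ and $r\ge\sqrt{KT}$. If a $w$-window policy $\pi$ satisfies $\mathcal R_T(\pi,0)\le r$, then for every $B\ge0$,*

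$$\mathcal R_T(\pi,B)\ \ge\ \frac{\Phi_{r,w}(B)}{256}-2r .$$

*The instances used have $\|\theta_t\|\le1$ and i.i.d. standard Gaussian noise.*

*Sketch Proof.* One action is best by a margin $\Delta$, except during short bumps separated by long quiet stretches. If the policy plays only that action for $w$ rounds, its window no longer shows that any bump occurred. It then explores at its stationary rate and misses the next bump. The alternative is to play an inferior action once in every $w$ rounds. We make the quiet stretches $w$ times as long as the bumps, so that both choices cost order $\Delta T/w$. Appendix A has the complete proof. ∎

For $1\le B\le T/K$, every policy also has regret $\Omega((KB)^{1/3}T^{2/3})$ on this decision set [3, Theorem 1]. That theorem measures variation in the maximum norm, but its instances move only two coordinates at a time. In this range, the policy in Theorem 1 therefore satisfies

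$$r+\mathcal R_T(\pi,B)=\Omega\big(r+(KB)^{1/3}T^{2/3}+\Phi_{r,w}(B)\big).\tag{1}$$

## 4 Duels and Trials

Our basic tool compares two actions and writes a message into the window at the same time. Fix an integer $b\ge64\ln T$, and divide time into *steps* of $m=2b+2$ rounds. The learner holds an *incumbent* $a\in D$. At the start of each step it chooses one of two moves.

- A *rest* plays $a$ throughout the step.
- A *duel* with an opponent $c\ne a$ plays $a,c$ and then $b$ further pairs, each equal to $(a,c)$ or $(c,a)$. The orders of these pairs carry a $b$-bit message.

The *feedback* $Z$ of a duel is the average reward of $c$ minus the average reward of $a$, clipped to $[-3,3]$ and rounded to a nearest multiple of $1/T$. Let $z\in[-2,2]$ be the same difference without noise or rounding.

Opponents are selected by a *scout*. Given $a$, this is a deterministic rule that chooses $c_1,c_2,\ldots\in D\setminus\{a\}$ from past feedback, and recommends some $\hat c_n\in D\setminus\{a\}$ after $n$ duels. For a parameter $\theta$ with $|\langle x,\theta\rangle|\le 1$ on $D$, put

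$$f(c)=\langle c-a,\theta\rangle,\qquad f^*=\max_{c\ne a}f(c).$$

Note that $f^*$ can be negative. Call the feedback *$v$-accurate* if, for every $n$, every $n$ consecutive duels satisfy $|\sum_u(Z_u-f(c_u))|\le\sqrt n+nv$. A *$(\Lambda,\gamma,b_0)$-scout* has $b_0$ bits of state and, after $n\le T$ duels with $v$-accurate feedback, guarantees

$$\sum_{u\le n}\big(f^*-f(c_u)\big)\le\sqrt{\Lambda n}+\gamma vn,\qquad f^*-f(\hat c_n)\le\sqrt{\Lambda/n}+\gamma v .$$

**Lemma 1.** *(i) If $K\le T$, there is a $(1024K,\ 2,\ O(\log T))$-scout. (ii) For every $K$, there is a $(1024d^3,\ 2d\log_2T,\ O(d\log^2T))$-scout.*

*Sketch Proof.* The first scout adapts the constant-space algorithm of Liau et al. [12]. The second is phased elimination under misspecification [11], with barycentric spanners [2]. Appendix B proves both guarantees. ∎

A *trial* is a fresh run of the scout against a fixed incumbent. Its *score* after $n$ duels is $S_n=\sum_{u\le n}Z_u$. Each step will be assigned in advance to a *track*, and each trial will use consecutive duels of one track. For an interval $I$ of rounds, define

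$$v(I)=2\sum_{t,\,t+1\in I}\|\theta_{t+1}-\theta_t\|,\qquad V(I)=(\gamma+1)v(I).$$

We call $V(I)$ the *variation* of $I$.

**Lemma 2.** *The following holds on an event $\mathcal E_1$ of probability at least $1-2/T^2$. Take any trial, any interval $I$ containing its first $n$ duels, and any reference round $\tau\in I$. With $f$ defined by $\theta_\tau$,*

$$\Big|S_n-\sum_{u\le n}z_u\Big|\le\sqrt n,\tag{2}$$

$$|S_n-nf^*|\le2\sqrt{\Lambda n}+nV(I),\tag{3}$$

$$f^*-f(\hat c_n)\le\sqrt{\Lambda/n}+V(I).\tag{4}$$

*Sketch Proof.* Concentration shows that the feedback is $v(I)$-accurate. See Appendix C. ∎

## 5 Rent-or-Forget (RoF) Algorithm: An Optimal Use of the Window

### 5.1 Design Challenges

Tuning-free algorithms explore less as the last detected change recedes, so they must remember when that change occurred. A window policy can do this by rewriting its state once per window. Each rewrite requires playing a second action, which costs regret. We call this cost *rent*.

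Paying rent forever can cost $T/w$ on a stationary instance. Paying it for a fixed time after each change is also inadequate, since the right duration depends on the unknown gap between the two best actions.

### 5.2 Design Intuition

Let $\Delta$ be that gap. If the state is written using the two best actions, the rent is about $\Delta/w$ per round. A policy that has forgotten can spend only about $r/T$ per round on exploration. At that rate it loses about $KT/r$ before it notices a change.

This suggests the ski rental rule [10]: pay rent until it reaches $KT/r$, then forget. Over $\ell$ rounds between detected changes, the extra cost is about $(KT/r)\wedge(\Delta\ell/w)$. The best action can be overtaken only after a drift of order $\Delta$, so the gaps of successive stretches sum to $O(B)$. The Cauchy–Schwarz inequality then gives $\Phi_{r,w}(B)$.

The algorithm never estimates $\Delta$. It runs its rewrites as a trial. The scout then finds a cheap second action, and the score measures the rent paid.

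### 5.3 Design Details

Given $r\le T$ and a scout, set

$$J=\lfloor\log_2(T/r)\rfloor,\qquad n_i=\Lambda4^i,\qquad h_i=\Lambda2^i\qquad(0\le i\le J).$$

We will often use the identities $h_i=2^{-i}n_i=\sqrt{\Lambda n_i}$.

A *cycle* consists of $J+2$ steps: one on each of the tracks $0,\dots,J$, and one on a *memo track*. It lasts $M=(J+2)m$ rounds. We assume $w\ge2M$ and set

$$W=\lfloor w/M\rfloor-1\ \ge\ w/(3M).$$

The $N=\lfloor T/M\rfloor$ cycles are divided into *blocks* of $n_J$ cycles, the last of which may be shorter. Leftover rounds are played arbitrarily.

The algorithm runs in *phases*. A phase has a fixed incumbent and a level $k\in\{0,\dots,J\}$, and is either *awake* or *dormant*. Phases are grouped into *epochs*. Each epoch begins with an awake phase of level 0, whose incumbent is a fixed default action.

> **Algorithm 1 (RoF).** Start an epoch. In a phase of level $k$, apply the following rules, and rest in every step for which they prescribe no duel.
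>
> 1. **Probes.** For each scale $i\le k$, divide the cycles into *slots* of $n_i$ cycles. Count from the start of the phase if it is awake, and from the start of the block if it is dormant. When a slot begins, track $i$ launches a *probe* with probability $2^{i-k}$. A probe is a trial with one duel per cycle. It is aborted as soon as its score is below $-2h_i$. If it completes $n_i$ duels with score above $9h_i$, it raises an *alarm*.
> 2. **Memo.** In an awake phase, the memo track runs one trial, the *memo*, with duels in cycles $W,2W,\dots$ of the phase.
> 3. **Transitions.** At the end of each cycle, apply the first case that holds, if any. A transition discards all trials.
>    - (a) If there was an alarm or the block has ended, start a new epoch.
>    - (b) If the memo's score is below $-9h_J$, start a dormant phase of level $J$ with the same incumbent.
>    - (c) If the phase is awake and has lasted $n_k$ cycles, start an awake phase of level $k+1$. If the scale-$k$ probe finished with a positive score, its recommendation becomes the incumbent. Otherwise keep the incumbent.
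> 4. **Messages.** Every duel carries the algorithm's current record, described below.

An awake phase of level $k$ always launches its scale-$k$ probe. Levels never exceed $J$, because (a) has priority over (c). Every phase of level $k$ lasts at most $n_k$ cycles.

The *record* contains the mode, the level, the first cycle of the phase (only while awake), and the scout state, score and status of each current trial. A finished or aborted probe is deleted at the end of its cycle, after rule 3. The record fits in $b=O((b_0+\log T)\log T)$ bits, and this fixes $b$. Hence $M=O(\log^3T)$ with scout (i), and $M=O(d\log^4T)$ with scout (ii).

**Lemma 3.** *There is a $w$-window policy whose actions and rewards have the same law as those of RoF on every instance.*

*Sketch Proof.* The most recent duel determines the state. If no duel is visible, then either a block has just begun, or the algorithm is dormant and needs only the identity of the incumbent. See Appendix D. ∎

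### 5.4 Regret Analysis

For a cycle $s$ with incumbent $a$, let $g(s)$ be the maximum of $\langle x-a,\theta_t\rangle$ over $x\in D$ and rounds $t$ of the cycle. The *cost* of a trial is $0\vee(-\sum_uz_u)$. The *charge* of a phase or epoch is the sum of $g(s)$ over its cycles, plus the costs of its trials.

The next two lemmas hold on an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-3/T$. They are proved in Appendices E and F.

**Lemma 4.** *Apart from the cost of its memo, a phase of level $k$ with $\ell$ cycles and variation $V$ has charge $\widetilde O\big(h_k+(\Lambda V)^{1/3}\ell^{2/3}\big)$.*

**Lemma 5.** *An epoch with $\ell$ cycles and variation $V$ has charge $\widetilde O\big((\Lambda V)^{1/3}\ell^{2/3}+h_J\big)$. If it ends with an alarm, its charge is*

$$\widetilde O\left((\Lambda V)^{1/3}\ell^{2/3}+\min\left\{h_J,\ \frac{(V\wedge1)\ell}{W}\right\}\right).$$

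Below, $C$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $\sqrt{KT}\le r\le T$ and $w\ge C\log^3T$. With scout (i), RoF is a $w$-window policy, and for all $B\ge0$,*

$$\mathcal R_T(\mathrm{RoF},B)=\widetilde O\big(r+(KB)^{1/3}T^{2/3}+\Phi_{r,w}(B)\big).$$

**Theorem 3.** *Let $D\subset\mathbb R^d$ have any finite size, and let $\sqrt T\le r\le T$ and $w\ge Cd\log^4T$. With scout (ii), RoF is a $w$-window policy, and for all $B\ge0$,*

$$\mathcal R_T(\mathrm{RoF},B)=\widetilde O(d^4)\cdot\left(r+B^{1/3}T^{2/3}+\min\left\{T\sqrt{\frac{B}{rw}},\ \frac Tw\right\}\right).$$

*Sketch Proof.* Sum Lemma 5 over the epochs. At most one epoch per block ends without an alarm. See Appendix G. ∎

Theorem 2 matches (1). The case $K=2$ of (1) shows that Theorem 3 is tight in every parameter other than $d$. We have not optimized the powers of $d$ or $\log T$.

## 6 The Price of an Unknown Variation Budget

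For any one known budget, a polylogarithmic window is enough. Indeed, the choice $r=(K(B+1))^{1/3}T^{2/3}$ gives $\Phi_{r,w}(B)\le r$ in Theorem 2, and there is nothing to prove if this $r$ exceeds $T$. Serving all budgets at once requires a polynomial window.

Fix $r\in[\sqrt{KT},T]$. Let $\kappa(w)$ be the infimum of all $\kappa\ge1$ such that every set of $K$ actions admits a $w$-window policy with

$$\mathcal R_T(\pi,B)\le\kappa\big(r+(KB)^{1/3}T^{2/3}\big)\qquad\text{for all }B\ge0.\tag{5}$$

**Theorem 4.** *Let $w^*=\sqrt{T/r}$. For $w\ge C\log^3T$,*

$$\kappa(w)=\widetilde\Theta\big(1\vee\sqrt{w^*/w}\big).$$

*Proof.* Put $y=(w/w^*)^2=rw^2/T$.

For the upper bound, let $\kappa_0=1\vee y^{-1/4}$. Run RoF with parameter $\kappa_0r$, which is at most $T$. Since $\alpha\wedge\beta\le\alpha^{2/3}\beta^{1/3}$,

$$\Phi_{\kappa_0r,w}(B)\le(KB)^{1/3}T^{2/3}(\kappa_0y)^{-1/3}\le\kappa_0(KB)^{1/3}T^{2/3}.$$

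Theorem 2 then gives (5) with $\kappa=\widetilde O(\kappa_0)$.

For the lower bound, we may assume $y\le1$. Suppose (5) holds on $\{e_1,\dots,e_K\}$. Apply Theorem 1 with $\kappa r$ in place of $r$ and with $B=\kappa r/(Kw)$, for which $\Phi_{\kappa r,w}(B)=T/w$. This gives

$$\frac{T}{256w}\le3\kappa r+\kappa^{4/3}(r/w)^{1/3}T^{2/3}.$$

Multiplying by $w/T$ yields $1/256\le3\kappa y+\kappa^{4/3}y^{1/3}\le4\kappa^{4/3}y^{1/3}$. Hence $\kappa=\Omega(y^{-1/4})$. ∎

The choices $r=K^{1/3}T^{2/3}$ and $r=\sqrt{KT}$ give the two rows of the table in Section 1.

## References

[1] P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[3] O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NIPS*, 2014.

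[4] V. Braverman, S. Garg, C. Wang, D. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

[5] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.

[6] W. C. Cheung, D. Simchi-Levi, and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019. Revised version: arXiv:1810.03024.

[7] T. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.

[8] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[9] N. Immorlica, B. Lucier, M. Mobius, and J. Siderius. Online algorithms with limited data retention. *FORC*, 2024. arXiv:2404.10997.

[10] A. Karlin, M. Manasse, L. Rudolph, and D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

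[11] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[12] D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.

[13] T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

[14] J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

[15] H. Robbins. A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA*, 1956.

[16] J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.

[17] C. V. Smith and R. Pyke. The Robbins–Isbell two-armed-bandit problem with finite memory. *Ann. Math. Statist.*, 1965.

[18] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

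[19] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

## Appendix A. Proof of Theorem 1

Write $\Phi=\Phi_{r,w}(B)$. The claim is trivial unless $\Phi\ge512r$, which we now assume. Set

$$\Delta=\frac1{16}\left(1\wedge\sqrt{\frac{KBw}{r}}\right),\qquad P=\left\lceil\frac{32\Delta r}{wK}\right\rceil,\qquad \ell=\left\lfloor\frac{T}{2wP}\right\rfloor .$$

Then $\Delta T/w=\Phi/16$. Since $r^2\ge KT$, we have $\Delta r/(wK)\ge\Phi/(16r)\ge1$, and so $P\le33\Delta r/(wK)$. Since $T\ge\Phi\ge512r$, this gives $2wP\le T$, and hence $\ell\ge T/(4wP)$. Consequently

$$4\Delta P\le\frac{132\Delta^2r}{wK}\le B,\qquad \Delta\ell P\ge\frac{\Phi}{64}.\tag{6}$$

**The instances.** Divide the first $2w\ell P$ rounds into $P$ periods. Each period has a quiet half, made of $\ell$ frames of $w$ rounds, followed by an active half, made of $w$ segments of $\ell$ rounds.

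For each period $p$, choose a segment of its active half and an index $k_p\in\{2,\dots,K\}$, uniformly and independently. In that segment, called bump $p$, let $\theta_t=\Delta e_1+2\Delta e_{k_p}$. In all other rounds let $\theta_t=\Delta e_1$. Each bump uses at most $4\Delta$ of the budget, so every realization is admissible by (6).

Using the same $(\omega_t,\eta_t)_{t\le T}$, run the policy in the following environments:

- the *full run* has all the bumps;
- the *null run* has none;
- *run $p$* has only bump $p$.

Run $p$ agrees with the null run until bump $p$ begins.

Let $Q_p$ and $Q_p^0$ count the plays of actions other than $e_1$ in quiet half $p$, in the full run and the null run respectively. Let $G_p$ be the event that run $p$ plays $e_{k_p}$ at most $\ell/2$ times during bump $p$.

**Coupling.** We claim that if $Q_p^0\le\ell/2$ and $G_p$ holds, then the full run has regret at least $\Delta\ell/2$ in period $p$.

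This is immediate if $Q_p\ge\ell/2$. Otherwise $Q_p+Q_p^0<\ell$, so there is a frame in which both the full run and run $p$ play only $e_1$. They receive the same rewards in that frame, so their windows coincide at its end. Their environments also agree for the rest of the period. By induction on $t$, they take the same actions for the rest of the period. The full run thus misses $e_{k_p}$ in at least $\ell/2$ rounds of the bump, and loses at least $\Delta$ in each.

**Change of measure.** Let $N_p$ count the plays of $e_{k_p}$ by the null run during the rounds of bump $p$. The null run has expected regret at most $r$ and is independent of the choice of bumps. Therefore

$$\sum_p\mathbf E[Q_p^0+N_p]\le\frac r\Delta,\qquad \sum_p\mathbf EN_p\le\frac{r}{\Delta w(K-1)}.$$

Condition on the choice of bump $p$. The Kullback–Leibler divergence of the null run's history from that of run $p$, up to the end of the bump, is $2\Delta^2$ times the conditional mean of $N_p$. The inequalities of Pinsker, Markov and Jensen give

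$$\Pr(G_p^c)\le\frac{2\,\mathbf EN_p}{\ell}+\Delta\sqrt{\mathbf EN_p}.$$

Also $\Pr(Q_p^0>\ell/2)\le2\,\mathbf EQ_p^0/\ell$. Averaging over $p$, and using (6) and the definition of $P$, we obtain

$$\frac1P\sum_p\Big(\Pr(Q_p^0>\ell/2)+\Pr(G_p^c)\Big)\le\frac{2r}{\Delta\ell P}+\sqrt{\frac{\Delta r}{w(K-1)P}}\le\frac14+\frac14 .$$

The full run therefore has expected regret at least $\Delta\ell P/4\ge\Phi/256$. Some fixed choice of the bumps gives at least this much. ∎

## Appendix B. Proof of Lemma 1

Call $f^*-f(c)$ the *loss* of $c\in D\setminus\{a\}$. Every loss lies in $[0,2]$.

**(i)** Put $K'=K-1$. The scout keeps a leader, initially arbitrary, and a threshold $\lambda$, initially $-\infty$. In stage $q=0,1,\dots$, each of the $K'$ opponents gets a turn of exactly $4^q$ duels.

In the turn of $c$, the scout chooses $c$ repeatedly. Let $\bar Z_n$ be the mean of its first $n$ feedbacks in this turn. As soon as $\bar Z_n+n^{-1/2}<\lambda$, the scout drops $c$ and fills the rest of the turn with the leader. If $c$ is not dropped and $\bar Z_{4^q}-2^{-q}>\lambda$, then $c$ becomes the leader and $\lambda$ is raised to $\bar Z_{4^q}-2^{-q}$. The recommendation is always the leader. This takes $O(\log T)$ bits.

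Accuracy gives $|\bar Z_n-f(c)|\le n^{-1/2}+v$. Thus $f(\text{leader})\ge\lambda-v$ at all times. After the turn of a maximizer of $f$ in stage $q$, we have $\lambda\ge f^*-v-2\cdot2^{-q}$, whether or not it was dropped. Throughout any stage $q\ge1$, it follows that

$$\lambda\ge f^*-v-4\cdot2^{-q},$$

and the leader has loss at most $2v+4\cdot2^{-q}$.

If $c$ has not been dropped after $n\ge1$ duels in such a stage, its loss is at most $2v+4\cdot2^{-q}+2n^{-1/2}$. Consider an initial part of its turn in which $c$ is tested $n+1$ times. Bound the last of these losses by 2, and the others by the preceding estimate. The total loss in this part of the turn is at most $2v$ per duel, plus

$$4\cdot2^q+2\cdot2^q+2\le8\cdot2^q .$$

The same bound is trivial in stage 0.

If duel $n$ lies in stage $q\ge1$, then $K'4^{q-1}\le n\le K'4^{q+1}$. The total loss is at most

$$2vn+16K'2^q\le2vn+32\sqrt{K'n},$$

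and the leader has loss at most $2v+8\sqrt{K'/n}$. In stage 0 we have $n\le K'$, and both guarantees follow because losses are at most 2.

**(ii)** Let $A_0=D\setminus\{a\}$. In stage $q$, use a fixed rule to select actions $y_i\in A_q$ such that the vectors $y_i-a$ form a basis of maximal volume for the span of $A_q-a$. By Cramer's rule, each $c\in A_q$ satisfies $c-a=\sum_i\alpha_i(y_i-a)$ with $|\alpha_i|\le1$. Repeat an action, with coefficient zero, if needed to make the list have length $d$.

Choose each $y_i$ for $4^q$ consecutive duels, and let $\bar Z^{(i)}$ be its mean feedback. The estimate $\hat f(c)=\sum_i\alpha_i\bar Z^{(i)}$ has error at most $d(2^{-q}+v)$ on $A_q$. Set

$$A_{q+1}=\Big\{c\in A_q:\ \hat f(c)\ge\max_{A_q}\hat f-2d2^{-q}\Big\}.$$

Write $f_q^*=\max_{A_q}f$. If a maximizer of $f$ on $A_q$ is removed, then a maximizer of $\hat f$ has value at least $f_q^*-2dv$. By induction, $f_q^*\ge f^*-2dqv$. Moreover, every $c\in A_{q+1}$ has $f(c)\ge f_q^*-4d2^{-q}-2dv$. Every member of $A_q$ therefore has loss at most $8d2^{-q}+2dqv$, which is also true for $q=0$.

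If duel $n\le T$ lies in stage $q$, then $n\le d4^{q+1}$ and $q\le\log_2T$. So $c_n$ has loss at most

$$16d^{3/2}n^{-1/2}+2dv\log_2T .$$

Recommending $\hat c_n=c_n$ and summing over $n$ proves both guarantees. The sets $A_q$ can be recomputed from $O(d\log T)$ feedback sums, which take $O(d\log^2T)$ bits. ∎

## Appendix C. Proof of Lemma 2

Fix a step and an integer $n\le T$. Consider the first $n$ duels on that step's track from that step onward, or all of them if there are fewer. Before clipping and rounding, their total noise is $\frac2m\sum_t\epsilon_t\eta_t$. Here $\epsilon_t\in\{0,\pm1\}$ is determined before $\eta_t$ is drawn, and $\sum_t\epsilon_t^2\le nm$.

By the sub-Gaussian martingale inequality, this noise exceeds $\sqrt n/2$ in absolute value with probability at most $2e^{-m/32}\le2T^{-4}$. Let $\mathcal E_1$ be the event that this happens for none of the at most $T^2$ choices of step and $n$.

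On $\mathcal E_1$, the case $n=1$ shows that no feedback is clipped. Rounding $n$ feedbacks adds an error of at most $n/(2T)\le\sqrt n/2$. Hence any $n$ consecutive duels of a track satisfy $|\sum_u(Z_u-z_u)|\le\sqrt n$, which includes (2).

Within $I$, the mean reward of each action stays within $v(I)/2$ of its value in round $\tau$. Thus $|z_u-f(c_u)|\le v(I)$, and the feedback is $v(I)$-accurate. The scout's guarantees now give (4), and also

$$|S_n-nf^*|\le\sqrt n+nv(I)+\sqrt{\Lambda n}+\gamma nv(I),$$

which implies (3). ∎

## Appendix D. Proof of Lemma 3

Consider any round of cycle $s$. Since $w\ge(W+1)M$, the window contains the elapsed part of cycle $s$ and the preceding $W$ cycles, or all preceding cycles if there are fewer. We show that these rounds determine the incumbent and the record at the start of the current step.

Suppose a completed step in this range is a duel, and take the latest one. Its first action gives the incumbent, its message gives the record, and its rewards give the feedback. All later completed steps are rests. In those steps no probe was launched and no reward was used, so their effect on the state can be replayed.

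Suppose instead that there is no such duel. If cycle $s$ begins a block, it began in the initial state. Otherwise, note that every awake cycle has a duel either in itself or in one of the $W-1$ cycles before it. This is because an awake phase has duels in its cycles $1,W,2W,\dots$. So cycle $s-1$ was dormant, and it had no running probe and no alarm. Cycle $s$ therefore began dormant, with no trials, and its incumbent is the action played in cycle $s-1$. The subsequent rests can again be replayed.

Given the state at the start of a step, the only random choice is whether to launch a probe. Both outcomes begin with the incumbent, and they differ in the second action. The window policy tosses this coin in the second round of the step, and reads the outcome from the window in the remaining rounds. Since the coin is independent of the first reward, this gives the same law as RoF. ∎

## Appendix E. Proof of Lemma 4

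Given an incumbent $a$, call a slot of scale $i$ *exposed* if its variation is at most $2^{-i}$ and it contains a round $\tau$ with

$$\max_{x\in D}\langle x-a,\theta_\tau\rangle>12\cdot2^{-i}.$$

**The event $\mathcal E$.** Attach an independent uniform variable $U_{i,s}$ to each track $i$ and cycle $s$. At level $k$, a slot starting in cycle $s$ is *selected* if $U_{i,s}\le2^{i-k}$. The algorithm launches probes in the selected slots.

Condition on the history at the start of a phase of level $k$, and fix $i\le k$. Extend its grid of slots to the end of the horizon, and consider the slots that start in or after its first cycle. Since the $\theta_t$ are fixed in advance, it is now determined which of these are exposed. They are selected independently with probability $2^{i-k}$. Each of the following statements fails with probability at most $T^{-2}$:

- Among the first $4^{k-i}$ slots, at most $2\cdot2^{k-i}+2\ln T$ are selected.
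- Among the first $\lceil2\cdot2^{k-i}\ln T\rceil$ exposed slots, if there are that many, at least one is selected.

The first bound follows from $\mathbf Ee^X\le e^{2\mathbf EX}$ for binomial $X$, and the second from $1-p\le e^{-p}$. There are at most $T$ pairs of a starting cycle and a scale. So both statements hold for all phases and scales with probability at least $1-2/T$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_1$.

**Cost of probes.** A probe of scale $i$ has score at least $-2h_i$ before its last duel. By (2), its cost is at most $2h_i+3+\sqrt{n_i}\le4h_i$. At most $4^{k-i}$ slots of scale $i$ start in the phase. Its probes therefore cost at most

$$\sum_{i\le k}4h_i\big(2\cdot2^{k-i}+2\ln T\big)=\widetilde O(h_k).$$

**Loss of the incumbent.** Suppose an exposed slot is selected and lies entirely within the phase. Apply (3) to this slot, using the round $\tau$ from the definition. Then $f^*>12\cdot2^{-i}$, and so

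$$S_n>11n2^{-i}-2h_i\qquad(1\le n\le n_i).$$

The probe is never aborted, and it finishes with score above $9h_i$. This ends the phase. Hence at most $\lceil2\cdot2^{k-i}\ln T\rceil$ exposed slots lie within the phase.

Let $L_i$ count the cycles of the phase with $g(s)>12\cdot2^{-i}$. Each such cycle lies in a scale-$i$ slot of one of three kinds:

- one of at most two slots that are not contained in the phase;
- an exposed slot contained in the phase;
- one of at most $2^iV$ slots contained in the phase whose variation exceeds $2^{-i}$.

It follows that

$$2^{-i}L_i\le h_i\big(3+2\cdot2^{k-i}\ln T\big)+\min\{2^{-i}\ell,\ \Lambda4^iV\}\le\widetilde O(h_k)+(\Lambda V)^{1/3}\ell^{2/3}.$$

Since $g(s)\le2$, a dyadic decomposition gives

$$\sum_sg(s)\le12\cdot2^{-k}\ell+24\sum_{i\le k}2^{-i}L_i .$$

Finally $2^{-k}\ell\le h_k$, because $\ell\le n_k$. ∎

## Appendix F. Proof of Lemma 5

An epoch has at most $J+2$ phases. A memo has at most $n_J$ duels, and its score before the last of them is at least $-9h_J$. By (2), its cost is at most $11h_J$. Together with Lemma 4, this proves the first claim.

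Now suppose the epoch ends with an alarm, and let $j$ be the level of its last awake phase. Throughout, we apply Lemma 2 with $I$ equal to the epoch and $\tau$ equal to its first round. Write

$$\operatorname{gap}(a)=\max_{x\in D}\langle x-a,\theta_\tau\rangle .$$

Let $\Delta\ge0$ be the difference between the two largest mean rewards in round $\tau$, counted with multiplicity. For any incumbent $a$, we have $\operatorname{gap}(a)=0\vee f^*$ and $f^*\ge-\Delta$.

**Step 1: incumbents are nearly optimal.** We show that the incumbent of the awake phase of level $i$ satisfies

$$\operatorname{gap}(a)\le6\cdot2^{-i}+2V.\tag{7}$$

This is trivial for $i=0$. To prove it for level $i+1$, apply (3) to the scale-$i$ probe of the phase of level $i$.

- If the probe was aborted after $n$ duels, then $-2h_i>n(f^*-V)-2h_i$. So the retained incumbent has gap at most $V$.
- If it finished with score at most 0, then $f^*\le V+2\cdot2^{-i}$. This bounds the gap of the retained incumbent.
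- If it finished with positive score, then $-f^*<V+2\cdot2^{-i}$. By (4), its recommendation $\hat c$ satisfies
$$\operatorname{gap}(\hat c)=\big(0\vee(-f^*)\big)+f^*-f(\hat c)\le3\cdot2^{-i}+2V .$$

**Step 2: the alarm bounds $\Delta$.** Let $a$ be the final incumbent, which is that of the awake phase of level $j$. Let $i$ be the scale of the alarm. By (3),

$$f^*>7\cdot2^{-i}-V.\tag{8}$$

If $a$ is optimal in round $\tau$, then $f^*=-\Delta$, and so $\Delta<V$. Otherwise $\Delta\le\operatorname{gap}(a)$. In both cases,

$$\Delta\le6\cdot2^{-j}+2V.\tag{9}$$

Next, the memo of the awake phase of any level $k\le j$ has $n\le n_k\wedge(\ell/W)$ duels. By (3) and $f^*\ge-\Delta$, its score satisfies

$$-S_n\le n(\Delta+V)+2h_k.\tag{10}$$

**Step 3: the alarm certifies drift.** We claim that

$$2^{-j}<3V.\tag{11}$$

If the alarm occurred in the awake phase, then $i\le j$. Combining (7) and (8) gives $7\cdot2^{-j}-V<6\cdot2^{-j}+2V$, which is (11).

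Otherwise the epoch became dormant, so the memo of level $j$ reached a score $S_n<-9h_J$. By (9) and (10),

$$9h_J<n(6\cdot2^{-j}+3V)+2h_j\le8h_j+3nV .$$

Hence $h_J<3nV$, and so $3V>h_j/n_j=2^{-j}$, proving (11). We also have $9h_J<3n$, since each feedback is at least $-3$. Thus, whenever the epoch has a dormant phase,

$$h_J\le3(V\wedge1)\ell/W.\tag{12}$$

**Step 4: adding the charges.** Put

$$A=(\Lambda V)^{1/3}\ell^{2/3},\qquad F=\min\{h_J,\ (V\wedge1)\ell/W\}.$$

We have $\ell\ge n_j/4$. For $j\ge1$, this holds because the phase of level $j-1$ was completed. For $j=0$, it holds because the probe that raised the alarm took at least $n_0$ cycles. By (11),

$$h_j=n_j^{2/3}(\Lambda2^{-j})^{1/3}\le4A .$$

By Lemma 4, each awake phase therefore has charge $\widetilde O(A)$ apart from its memo. By Lemma 4 and (12), the dormant phase, if there is one, has charge $\widetilde O(A+F)$.

Finally, (9) and (11) give $\Delta\le20V$. Consider a memo of level $k\le j$, with $n\le\ell/W$ duels. Its cost is at most $11h_J$ and at most $2n$. By (2) and (10), it is also at most $21Vn+3h_k$. So it is at most $21F+3h_j$. Summing over the phases proves the lemma. ∎

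## Appendix G. Proofs of Theorems 2 and 3

We may assume $B\le T$, since regret never exceeds $2T$. By Lemma 3, it suffices to analyze Algorithm 1. The complement of $\mathcal E$ contributes at most 6 to the expected regret.

Always playing the incumbent would incur regret at most $M\sum_sg(s)$ over the $N$ cycles. A duel occupying a step $I$ adds

$$\sum_{t\in I:\,X_t=c}\langle a-c,\theta_t\rangle\le\frac m2\big(-z+v(I)\big).$$

The quantities $v(I)$ sum to at most $2B$, and the leftover rounds cost at most $2M$. The regret is therefore at most

$$M\big(\text{total charge}+2B+2\big).$$

Let epoch $e$ have $\ell_e$ cycles and variation $V_e$. Then $\sum_e\ell_e=N$ and $\sum_eV_e\le\bar V:=2(\gamma+1)B$. On $\mathcal E$, we sum the three kinds of terms in Lemma 5.

First, at most $N/n_J+1$ epochs end without an alarm. Their terms $h_J$ sum to at most

$$2^{-J}N+h_J\le2r+\Lambda T/r .$$

Second, Hölder's inequality gives

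$$\sum_e(\Lambda V_e)^{1/3}\ell_e^{2/3}\le(\Lambda\bar V)^{1/3}T^{2/3}.$$

Third, by $\alpha\wedge\beta\le\sqrt{\alpha\beta}$ and the Cauchy–Schwarz inequality,

$$\sum_e\min\left\{h_J,\frac{(V_e\wedge1)\ell_e}{W}\right\}\le\min\left\{\sqrt{\frac{h_J\bar VN}{W}},\ \frac NW\right\}.$$

Now use $N/W\le3T/w$, $h_J\le\Lambda T/r$ and $B\le B^{1/3}T^{2/3}$. We obtain

$$\mathcal R_T(\mathrm{RoF},B)=\widetilde O(M)\cdot\left(r+\frac{\Lambda T}{r}+(\Lambda\gamma B)^{1/3}T^{2/3}+\min\left\{T\sqrt{\frac{\Lambda\gamma B}{rw}},\ \frac Tw\right\}\right).$$

With scout (i), we have $M=O(\log^3T)$, $\Lambda=1024K$, $\gamma=2$ and $KT/r\le r$. This proves Theorem 2.

With scout (ii), we have $M=\widetilde O(d)$, $\Lambda=1024d^3$, $\gamma=\widetilde O(d)$ and $T/r\le r$. This proves Theorem 3. ∎
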